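# THE EXACT EXPONENT IN VAN ZWET'S BERRY–ESSEEN BOUND FOR A CLASS OF WEAKLY DEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Zwet's theorem gives the rate $N^{-1/2}$ in the normal approximation of a symmetric statistic of an i.i.d. sample, under a third moment condition on its linear part and a second moment condition on its second differences. We ask what remains of this rate when the same statistic is evaluated on a stationary sequence with the same marginal law. We treat sequences whose conditional densities are bounded above and below and depend exponentially weakly on the remote past, and Gaussian first order autoregressions with positive coefficient. For these the answer depends only on the largest factor $\tau$ by which the dependence inflates the asymptotic variance of a sample mean. The rate $N^{-1/2}$ persists if $\tau<2$, and the worst rate is $N^{-1/\tau+o(1)}$ if $\tau\ge2$. In the latter case moments of any order $s>\tau$, still computed under independence, restore the rate $N^{-1/2}$, and moments of order $2\le s<\tau$ do not.

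*Key words and phrases:* Berry–Esseen bounds, symmetric statistics, chains with complete connections, Markov chains, entropy method.

## 1. Introduction and results

Consider a strictly stationary sequence $X_1,X_2,\dots$ in a standard Borel space $\mathcal X$, with marginal law $\mu$. Let $Y_1,\hat Y_1,Y_2,\hat Y_2,\dots$ be independent with law $\mu$. For $N\ge2$ write $\mathbf X=(X_1,\dots,X_N)$ and $\mathbf Y=(Y_1,\dots,Y_N)$. We study symmetric measurable functions on $\mathcal X^N$ of the form

$$T=S+R,\qquad S(x_1,\dots,x_N)=N^{-1/2}\sum_{j=1}^Ng(x_j),\tag{1.1}$$

where $g$ and $R$ may change with $N$, and

$$\int g\,d\mu=0,\qquad \int g^2d\mu=1,\qquad\int|g|^3d\mu\le\rho.\tag{1.2}$$

For $F=F(\mathbf Y)$, let $F^{(i)}$ be obtained by replacing $Y_i$ by $\hat Y_i$, and put $D_iF=F-F^{(i)}$. Unless another measure is named, $\|\cdot\|_s$ is the $L^s$ norm *for the independent sample*. The size of the remainder is measured by

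$$\delta_s=\|R\|_s+\sqrt N\,\|D_1R\|_s .$$

For $s\ge2$, let $\mathcal Z_N(s,\rho)$ be the class of symmetric $T$ such that $\mathbf E\,T(\mathbf Y)=0$, the function $g(y)=\sqrt N\,\mathbf E(T(\mathbf Y)\mid Y_1=y)$ satisfies (1.2), and $\|D_1D_2T\|_s\le\rho N^{-3/2}$. Up to normalization, the theorem of van Zwet (1984) says that the distribution function of $T(\mathbf Y)$ is within $O(N^{-1/2})$ of the standard normal one, $\Phi$, uniformly over $\mathcal Z_N(2,\rho)$.

Bentkus, Götze and Tikhomirov (1995) proved a Berry–Esseen bound for statistics of exponentially absolutely regular sequences, and they pointed out its resemblance to van Zwet's. Their conditions on $R$ must be verified anew under each dependent law. This suggests a question. *Do van Zwet's own conditions, which involve only the marginal law, already give a Berry–Esseen bound for $T(\mathbf X)$?*

Absolute regularity alone is not enough. If $\mu$ has no atoms and the sequence sometimes repeats its last value, then $T$ can be altered on samples with ties without affecting $T(\mathbf Y)$. We therefore assume that $(X_1,\dots,X_n)$ has a positive density $f(x_1,\dots,x_n)$ with respect to $\mu^n$ for every $n$, and we put $f(\emptyset)=1$. Our main condition is that, for some $K<\infty$ and $0<\theta<1$,

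$$|J_n|\le K\theta^n\quad(n\ge1),\qquad J_n(x_0,\dots,x_n)=\log\frac{f(x_0,\dots,x_n)\,f(x_1,\dots,x_{n-1})}{f(x_0,\dots,x_{n-1})\,f(x_1,\dots,x_n)}.\tag{1.3}$$

Thus revealing one more past observation, at lag $n$, changes the conditional density of the present one by a factor of at most $\exp(K\theta^n)$. No Markov property is required. Define

$$\sigma^2(g)=\mathbf E\,g^2(X_1)+2\sum_{j\ge1}\mathbf E\,g(X_1)g(X_{1+j}),\qquad \tau=\max\Big\{1,\ \sup_g\sigma^2(g)\Big\},$$

where the supremum is over all $g$ with $\int g\,d\mu=0$ and $\int g^2d\mu=1$. Under (1.3), $\sigma(g)$ is bounded away from $0$ and $\infty$ on this set.

**Theorem 1.1.** *Assume (1.3). Let $t>\tau$ and $1\le s\le t$. Then every symmetric statistic (1.1) with (1.2) satisfies*

$$\sup_x\big|\mathbf P\{T(\mathbf X)\le\sigma(g)x\}-\Phi(x)\big|\le A\big(N^{-1/2}+\delta_s^{\,s/t}\big),\tag{1.4}$$

*where $A$ depends only on $s,t,\rho$ and the law of the sequence. In particular, for $s>\tau$ the bound is $A(N^{-1/2}+\delta_s)$.*

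Let $\Delta_N(s,\rho)$ be the supremum of the left side of (1.4) over $T\in\mathcal Z_N(s,\rho)$.

**Theorem 1.2.** *Assume (1.3), and let $s\ge2$.*

(a) *If $s>\tau$, then $\Delta_N(s,\rho)=O(N^{-1/2})$.*

(b) *If $s\le\tau$, then $\Delta_N(s,\rho)=N^{-s/(2\tau)+o(1)}$ for every sufficiently large fixed $\rho$.*

Taking $s=2$ answers the question. Van Zwet's theorem, with the variance $\sigma^2(g)$, holds for each sequence of this class with $\tau<2$ and fails for each one with $\tau>2$. At $s=\tau$ we do not decide whether the factor $N^{o(1)}$ can be removed.

For Markov chains we can also treat unbounded or vanishing densities. The threshold obtained may then exceed $\tau$, but it is exact in the Gaussian case below.

**Theorem 1.3.** *Let $X_1,X_2,\dots$ be a stationary Markov chain whose transition density $k$ with respect to $\mu$ belongs to $L^q(\mu^2)$ for some $q>2$. Assume that the maximal correlation $\lambda$ of $X_1$ and $X_2$ is less than $1$. Then the conclusion of Theorem 1.1 holds whenever*

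$$t>\max\Big\{\frac{1+\lambda}{1-\lambda},\ \frac q{q-2}\Big\},\qquad 1\le s\le t.$$

*For the Gaussian first order autoregression with coefficient $0<\lambda<1$, the conclusions of Theorems 1.1 and 1.2 hold as stated, and $\tau=(1+\lambda)/(1-\lambda)$.*

So van Zwet's theorem holds for this autoregression if $\lambda<1/3$ and fails if $\lambda>1/3$.

The proofs compare the randomly permuted sample $\mathbf X$ with $\mathbf Y$. The density of $N(0,\tau)$ with respect to $N(0,1)$ lies in $L^p$ exactly when $p/(p-1)>\tau$. We show that, after a negligible truncation, the likelihood ratio of the *whole* permuted sample is bounded in the same spaces, and that its differences $D_i$ are of order $N^{-1/2}$. It can then serve as a weight in a randomized concentration inequality of the kind introduced by Chen and Shao (2007).

For independent samples, see also Friedrich (1989). The bound of Bentkus, Götze and Tikhomirov covers more sequences than ours, as well as nonsymmetric statistics, but it contains logarithmic factors. Williams and Hafouta (2026) extended their approach to nonstationary $\varphi$-mixing sequences. Berry–Esseen bounds for particular classes of statistics are given by Bertail and Clémençon (2011), for $U$-statistics of Markov chains, and by Jirak and Wu (2026), for Studentized sums and $U$-statistics of functions of independent innovations. We know of no earlier bound for arbitrary symmetric statistics of dependent data under conditions computed for independent data, nor of an earlier appearance of the threshold $\tau$ in this problem.

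Second moments of likelihood ratios of permuted independent observations or pairs were studied by Bai and Hsing (2005), Han and Niles-Weed (2024), and Jiao, Wu and Xu (2025). Section 5 uses the cycle index argument of Bai and Hsing.

**Notation.** The letters $A$ and $a$ denote large and small positive constants, independent of $N$, $g$ and $R$. The exponent conjugate to $p$ is $p'$. Suprema of measurable functions are essential suprema.

For $s\ge2$, the inequalities of Burkholder and Minkowski give $\|F-\mathbf EF\|_s^2\le A\sum_i\|D_iF\|_s^2$. The same argument applies with $Y_1,\hat Y_1$ included in the initial $\sigma$-algebra. Hence

$$\|R-\mathbf ER\|_s\le A\sqrt N\|D_1R\|_s,\qquad \|D_1R-\mathbf E(D_1R\mid Y_1,\hat Y_1)\|_s\le A\sqrt N\|D_1D_2T\|_s.\tag{1.5}$$

In particular, if $\mathbf E\,T(\mathbf Y)=0$ and $g(y)=\sqrt N\,\mathbf E(T(\mathbf Y)\mid Y_1=y)$, then

$$\delta_s\le AN\|D_1D_2T\|_s.\tag{1.6}$$

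## 2. Applications

**2.1 Examples of sequences.** Condition (1.3) holds for a Markov chain of finite order whose transition density, with respect to some probability measure, is bounded away from $0$ and $\infty$. Indeed, each $J_n$ is bounded, and $J_n=0$ beyond the order of the chain. If such a chain is of first order and reversible, with second largest eigenvalue $\lambda\ge0$, then $\tau=(1+\lambda)/(1-\lambda)$. For $\lambda>1/3$ the worst rate under van Zwet's conditions is thus $N^{-(1-\lambda)/(1+\lambda)+o(1)}$, even when there are only two states.

More generally, suppose that the logarithm of the conditional density given the infinite past varies by at most $K\theta^m$ over pasts with the same last $m\ge0$ values. Conditional densities given a finite past are averages of these, so $|J_n|\le K\theta^{n-1}$. This covers Gibbs measures of Hölder potentials on a full shift with a finite alphabet, and continued fraction digits under the Gauss measure.

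**2.2 Functions of sample means.** Let $\mathcal X$ be a separable Banach space, and let $H:\mathcal X\to\mathbf R$ have a Lipschitz Fréchet derivative. Put $T(\mathbf X)=\sqrt N(H(\overline X)-H(0))$ and $g=H'(0)$.

**Theorem 2.1.** *Assume (1.3), $\mathbf EX_1=0$ and $\int g^2d\mu=1$. If $\mathbf E\|X_1\|^{2s}<\infty$ for some $s\ge2$ with $s>\tau$, then the left side of (1.4) is $O(N^{-1/2})$.*

Bentkus, Götze and Tikhomirov need fewer moments and a weaker mixing condition, but they require either a third derivative or a space of type 2.

*Proof.* We have $|D_1D_2T|\le AN^{-3/2}\|Y_1-\hat Y_1\|\,\|Y_2-\hat Y_2\|$. Let

$$\phi(v)=\mathbf EH\big(v+N^{-1}(Y_2+\dots+Y_N)\big)-H(v).$$

Adding the centered summands one at a time gives $\sup|\phi|\le A/N$, and likewise $|\mathbf ER(\mathbf Y)|\le AN^{-1/2}$. Since $\phi'$ is Lipschitz uniformly in $N$, difference quotients with step $N^{-1/2}$ give $\sup\|\phi'\|\le AN^{-1/2}$. Now

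$$\mathbf E(R\mid Y_1=y)=\sqrt N\big(\phi(y/N)+H(y/N)-H(0)-H'(0)y/N\big),$$

so $\|\mathbf E(D_1R\mid Y_1,\hat Y_1)\|_s\le A/N$. By (1.5), $\delta_s\le AN^{-1/2}$, and Theorem 1.1 applies. ∎

**2.3 $U$-statistics of arbitrary order.** Let $\psi$ be a symmetric kernel of order $2\le m\le N$ with $\int\psi\,d\mu^m=0$. Let $T$ be $\sqrt N$ times the corresponding $U$-statistic, and suppose that $g=m\,\mathbf E(\psi\mid Y_1=\cdot)$ satisfies (1.2). A fraction at most $m^2/N^2$ of the terms contains two given indices. So under (1.3), for $s\ge2$ and $s>\tau$, Theorem 1.1 and (1.6) give the bound

$$AN^{-1/2}\big(1+m^2\|D_1D_2\psi\|_s\big).$$

The constant does not depend on $m$, which may grow with $N$.

## 3. Auxiliary results

In Lemmas 3.1–3.4 we assume (1.3). Induction on $n$ gives

$$\log f(x_1,\dots,x_n)=\sum_{1\le i<j\le n}J_{j-i}(x_i,\dots,x_j).\tag{3.1}$$

The first lemma is an instance of the classical methods of Doeblin and Fortet (1937) and Nagaev (1961). For a function $\phi$ of $m$ consecutive observations, $\sigma^2(\phi)$ denotes its long-run variance.

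**Lemma 3.1.** (a) *If $F\ge0$ is a function of $X_{j+m},X_{j+m+1},\dots$, where $m\ge1$, then*

$$|\mathbf E(F\mid X_1,\dots,X_j)-\mathbf EF|\le Ae^{-am}\,\mathbf EF.$$

(b) *Let $\phi$ be a bounded centered function of $m$ consecutive observations. For real $|u|\le a$,*

$$\log\mathbf E\exp\Big\{u\sum_{j=m}^N\phi(X_{j-m+1},\dots,X_j)\Big\}=\tfrac12N\sigma^2(\phi)u^2+O(1+N|u|^3).\tag{3.2}$$

*The constants depend on $\phi$ only through $m$ and a bound for $\sup|\phi|$.*

(c) *Uniformly in $g$ satisfying (1.2) and in real $|u|\le a$,*

$$\mathbf E\,e^{iu\sqrt N S(\mathbf X)}=\zeta(u)^N(1+O(|u|))+O(|u|e^{-aN}),\qquad \zeta(u)=1-\tfrac12\sigma^2(g)u^2+O(|u|^3).\tag{3.3}$$

*Proof.* For a function $F$ on finite words over $\mathcal X$, let $\operatorname{var}_mF$ be the supremum of $|F(w)-F(w')|$ over words with the same last $m\ge0$ letters. Put $[F]=\sup_m\theta^{-m}\operatorname{var}_mF$. On the Banach space with norm $\sup|F|+[F]$ define

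$$\mathcal KF(w)=\int F(wx)\frac{f(wx)}{f(w)}\,\mu(dx).$$

Suppose that $w$ and $w'$ share their last $m$ letters. By (3.1), the logarithms of the conditional densities of the next $n$ letters given $w$ and given $w'$ differ by at most $A\theta^m$. Hence

$$\operatorname{var}_m\mathcal K^nF\le\theta^{m+n}[F]+(1-e^{-A\theta^m})\operatorname{var}_0F.$$

For a small $\eta>0$ and a large $n$, the operator $\mathcal K^n$ is therefore a strict contraction of the seminorm $\operatorname{var}_0F+\eta[F]$. So $[\mathcal K^nF]\le Ae^{-an}[F]$, and $\mathcal K^n$ converges exponentially in norm to a projection onto the constants.

To prove (a), let $G(w)$ be the conditional expectation of $F$ when its arguments immediately follow the word $w$. The density comparison gives $[G]\le A\,\mathbf EF$. It remains to compare $\mathcal K^{m-1}G(w)$ with $\mathcal K^{m-1}G(\emptyset)=\mathbf EF$.

For (b), put $\mathcal K_uF=\mathcal K(e^{u\phi}F)$, where $\phi$ is evaluated at the last $m$ letters and is zero on shorter words. For (c), use $ig$ in place of $\phi$. The expectations in question equal $\mathcal K_u^N1(\emptyset)$. In both cases $u\mapsto\mathcal K_u$ is of class $C^3$ with bounded derivatives near $0$. In case (c) this follows from (1.2), since for each fixed $x$ the operator $F\mapsto F(\cdot\,x)f(\cdot\,x)/f(\cdot)$ has norm at most $A$.

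The perturbation theorem for a simple dominant eigenvalue (Hennion and Hervé (2001), Chapter III) now gives $\mathcal K_u^N=\zeta(u)^N\mathcal P_u+\mathcal R_u^N$ for small $u$. Here $\zeta$ and the rank one projection $\mathcal P_u$ are $C^3$, while $\mathcal R_u^N$ and its derivatives are $O(e^{-aN})$. All bounds depend only on $\mathcal K$ and on the bounds for the derivatives of $\mathcal K_u$. We have $\mathcal P_01=1$ and $\mathcal R_01=0$. Differentiating twice at $0$ and letting $N\to\infty$ identifies $\zeta'(0)$ and $\zeta''(0)$. This yields (3.2) and (3.3). ∎

Let $\Lambda_N$ be the average of $f$ over all permutations of its $N$ arguments. Then $P_N=\Lambda_N\mu^N$ is the law of the randomly permuted sample. For $y\in\mathcal X^{N-1}$ and $x\in\mathcal X$, define

$$w_j(y,x)=\frac{f(y_1,\dots,y_{j-1},x,y_j,\dots,y_{N-1})}{f(y)},\qquad V(y,x)=N^{-1/2}\sum_{j=1}^N\big(w_j(y,x)-1\big).$$

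Let $\overline V(y,x)$ be the average of $V(\cdot,x)$ over the permutations of $y$, with weights proportional to $f$. This is the conditional expectation of $V$ given the unordered sample. Each ordering of $(y,x)$ consists of an ordering of $y$ and a position for $x$. Therefore

$$\Lambda_N(y,x)=\Lambda_{N-1}(y)\big(1+N^{-1/2}\overline V(y,x)\big).\tag{3.4}$$

For a finite partition $\Pi$ of $\mathcal X$, we also write $\Pi$ for the operation of $\mu$-averaging in $x$ over its cells.

**Lemma 3.2.** *The last factor in (3.4) lies between $1/A$ and $A$, and*

$$\sup_x\|\overline V(\cdot,x)\|_{L^b(P_{N-1})}\le A\sqrt b\qquad(b\ge1).\tag{3.5}$$

*For each $\varepsilon>0$ there is a finite partition $\Pi$ such that, for all large $N$, the function $U(y)=\int(\overline V-\Pi\overline V)^2(y,x)\,\mu(dx)$ satisfies*

$$\|U\|_{L^b(P_{N-1})}\le\varepsilon b\qquad(1\le b\le N^{1/10}).\tag{3.6}$$

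*Proof.* By (3.1), $\log w_j$ is a signed sum containing at most $2l+1$ terms $J_l$ for each $l$. This proves the first assertion. By Jensen's inequality it suffices to prove the others for $V$, with $y=(X_1,\dots,X_{N-1})$. Norms in this proof refer to that law.

Define $w_j^m$ by retaining only the terms with $l\le m$, and put $V^m=N^{-1/2}\sum_j(w_j^m-\mathbf Ew_j^m)$. Then $V^0=0$. Since $X_j$ has law $\mu$, we have $\mathbf Ew_j(\cdot,x)=1$, so $V^m=V$ for $m\ge N$.

The difference $w_j^m-w_j^{m-1}$ is bounded by $Am\theta^m$, and it involves only $x$ and $y_{j-m},\dots,y_{j+m-1}$. By Lemma 3.1(a), the martingale differences of $V^m-V^{m-1}$ are bounded by $Am^2\theta^mN^{-1/2}$. Azuma's inequality gives

$$\|V^m-V^{m-1}\|_b\le Am^2\theta^m\sqrt b.$$

Summation proves (3.5). It also shows that, for a given $\eta>0$, we can fix $m$ such that $\|V-V^m\|_{2b}\le\eta\sqrt b$ for all $x$, $b$ and $N$.

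Apart from at most $2m$ values of $j$, the $w_j^m$ are shifts of a single bounded function $\omega(\cdot,x)$ of $2m$ observations. Put $\phi_x=(\omega-\Pi\omega)(\cdot,x)$ and $\sigma_x=\sigma(\phi_x)$. Lemma 3.1(a) gives $\sigma_x^2\le Am\,\mathbf E\phi_x^2$. By martingale convergence, $\int\sigma_x^2\,\mu(dx)\to0$ along an increasing sequence of finite partitions generating the $\sigma$-algebra.

Apply (3.2) to $\phi_x-\mathbf E\phi_x$ with $u=\pm\sqrt{b/N}/(\sigma_x+N^{-1/10})$. For $b\le N^{1/10}$ we have $N|u|^3\le1$. Using $|z|^{2b}\le(2b)^{2b}e^{|z|}$, we obtain

$$\|(V^m-\Pi V^m)(\cdot,x)\|_{2b}\le A_m(\sigma_x+N^{-1/10})\sqrt b,$$

with $A_m$ independent of $\Pi$. By Minkowski's inequality, the left side of (3.6) is at most

$$b\int\big(2\eta+A_m\sigma_x+A_mN^{-1/10}\big)^2\mu(dx).$$

Choose first $\eta$, and with it $m$, then $\Pi$, and then take $N$ large. ∎

**Lemma 3.3.** *Under (1.2) we have $a\le\sigma(g)\le A$ and $\sup_x|\mathbf P\{S(\mathbf X)\le\sigma(g)x\}-\Phi(x)|\le AN^{-1/2}$. If $\tau>1$, the supremum defining $\tau$ is attained at a bounded function.*

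*Proof.* By Lemma 3.1(a), $\sigma^2(g)=\langle(I+\mathcal G)g,g\rangle$, where $\mathcal G$ is a symmetric integral operator with a bounded kernel. Hence $\sigma(g)\le A$. If $\tau>1$, then $\tau-1$ is an eigenvalue of the compact operator $\mathcal G$, and its eigenfunctions are bounded.

Put $\sigma_N^2=\mathbf ES^2(\mathbf X)=\int g(x_N)\sum_ig(x_i)\,dP_N$. The term $i=N$ contributes $1$. By (3.4) and (3.5), the remaining terms contribute at most $A\sigma_{N-1}$ in absolute value. In the limit we get $1\le\sigma^2(g)+A\sigma(g)$, so $\sigma(g)\ge a$. The normal approximation follows from (3.3) and Esseen's smoothing inequality. ∎

Fix a partition into cells $C_0,\dots,C_d$ of positive measure. Let $e_1,\dots,e_d$ be an orthonormal basis of the centered functions that are constant on cells, and put

$$Z=N^{-1/2}\sum_{i=1}^N(e_1,\dots,e_d)(x_i).$$

Let $\ell_N$ be the conditional expectation of $\Lambda_N$ under $\mu^N$, given the cells of all $N$ observations. Both $Z$ and $\ell_N$ are functions of the vector $c=(c_1,\dots,c_d)$ of cell counts.

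**Lemma 3.4.** *Let $t>\tau$. With constants depending on the partition,*

$$P_N\{|Z|>z\}\le Ae^{-z^2/(2t)}\qquad(0\le z\le2N^{1/10}),\tag{3.7}$$

$$\log\ell_N\le A+\frac{t-1}{2t}|Z|^2\qquad\text{on }\{|Z|\le N^{1/10}\}.\tag{3.8}$$

*Proof.* We may assume that $d\ge1$ and that $N$ is large. By (3.2) and Markov's inequality, each one-dimensional projection of $Z$ has tails at most $Ae^{-z^2/(2\tau)}$ in the stated range. A finite net of the unit sphere gives (3.7).

Now consider count vectors with $|Z|\le2N^{1/10}$, and let $\pi_N(c)$ be their probabilities under $P_N$. By Stirling's formula, their multinomial probabilities are of exact order $N^{-d/2}e^{-|Z|^2/2}$. Put $b=d+1$, and define $F>0$ by

$$F^b=\ell_N\exp\{-(t-1)|Z|^2/(2t)\}.$$

Then

$$N^{-d/2}F^b\le A\,\pi_N\,e^{|Z|^2/(2t)}.\tag{3.9}$$

Let $c^j$ be obtained from $c$ by moving one observation from $C_0$ to $C_j$, with $c^0=c$. Regard $c$ also as a count vector for $N-1$ observations, with one fewer in $C_0$. Averaging (3.4) gives

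$$\ell_N(c^j)=\ell_{N-1}(c)\big(1+N^{-1/2}v_j(c)\big),$$

where $v_j(c)$ is the conditional mean of $\overline V$ under $P_{N-1}\otimes\mu$, given the counts of $y$ and the event $x\in C_j$. The last factor lies in $[1/A,A]$. In our range the two multinomial probabilities of $c$ are comparable, so $\pi_N(c)\le A\pi_{N-1}(c)$. By (3.5), every moment of $v=\max_j|v_j|$ under $\pi_N$, restricted to this range, is bounded. We also obtain

$$\sqrt N\,|F(c^j)-F(c)|\le AF(c)\big(1+v(c)+|Z|\big).\tag{3.10}$$

Since $b>d$, Morrey's inequality applies to the multilinear interpolation of $F$ on a lattice cube of side $\lceil\sqrt N\rceil$. After rescaling, it gives

$$\max F^b\le AN^{-d/2}\sum_{c\in\text{cube}}\Big(F(c)^b+N^{b/2}\sum_j|F(c^j)-F(c)|^b\Big).$$

On such a cube $Z$ varies by $O(1)$. So by (3.9) and (3.10), at every point with $|Z|\le N^{1/10}$,

$$F^b\le A\int_{|Z|\le2N^{1/10}}e^{|Z|^2/(2t)}(1+v+|Z|)^b\,dP_N.$$

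The right side is bounded, by Hölder's inequality and (3.7) with a smaller $t>\tau$. ∎

The last lemma does not use (1.3). Call functions $W=W_N\ge0$ on $\mathcal X^N$ *weights of order $p$* if, for all symmetric measurable sets $B$,

$$\mathbf P\{\mathbf X\in B\}\le\int_BW\,d\mu^N+\frac AN,\qquad\|W\|_p+\sqrt N\max_i\|D_iW\|_p\le A.\tag{3.11}$$

**Lemma 3.5.** *Let $t>1$ and $1\le s\le t$. If there are weights of some order $p>t'$, then under (1.1) and (1.2)*

$$\sup_x\big|\mathbf P\{T(\mathbf X)\le x\}-\mathbf P\{S(\mathbf X)\le x\}\big|\le A\big(N^{-1/2}+\delta_s^{\,s/t}\big).$$

*Proof.* Put $\delta=\max\{\delta_s,N^{-t/(2s)}\}$ and $\eta=\delta^{s/t}\ge N^{-1/2}$. We may assume that $\delta\le1$. The two events can differ only on the symmetric set $\{|S-x|\le|R|\}$. So it suffices to prove that $\mathbf EW\mathbb I\{|S-x|\le|R|\}\le A\eta$, with all functions now evaluated at $\mathbf Y$.

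Let $\overline R=\min\{|R|,1\}$ and $\overline W=\min\{W,\delta^{-s/t'}\}$. From $\|R\|_s\le\delta$ and $\|W\|_{t'}\le A$ we get

$$\|\overline R\|_t\le\eta,\qquad\mathbf EW\mathbb I\{|R|>1\}+\mathbf E(W-\overline W)\le A\eta,\qquad\|\overline W\|_{s'}\le A\eta/\delta.\tag{3.12}$$

It remains to bound $\mathbf E\overline W\mathbb I_B$, where $B=\{|S-x|\le\overline R\}$.

Let $\phi_r(u)$ be $u-x$ truncated to the interval $[-r-N^{-1/2},\,r+N^{-1/2}]$. Put $F=\overline W\phi_{\overline R}(S)$ and

$$\varepsilon_i=\operatorname{sgn}\big(g(Y_i)-g(\hat Y_i)\big),\qquad\xi_i=\min\{1,|g(Y_i)-g(\hat Y_i)|\}.$$

Exchanging $Y_i$ and $\hat Y_i$ shows that $\mathbf E\varepsilon_iD_iF=2\mathbf E\varepsilon_iF$. The function $\phi_r(u)$ is $1$-Lipschitz in $r$. It is nondecreasing in $u$, with slope $1$ where it is not truncated. Changing $S$, $\overline R$ and $\overline W$ in this order, we find

$$\varepsilon_iD_iF\ge N^{-1/2}\xi_i\overline W\mathbb I_B-\overline W|D_iR|-|D_iW|\big(\overline R^{(i)}+N^{-1/2}\big).$$

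Take expectations, sum over $i$ and divide by $\sqrt N$. With $\overline\xi=N^{-1}\sum_i\xi_i$ this gives

$$\mathbf E\,\overline\xi\,\overline W\mathbb I_B\le2\,\mathbf E\Big|F\,N^{-1/2}\sum_i\varepsilon_i\Big|+\|\overline W\|_{s'}\,\delta+2\eta\sqrt N\max_i\|D_iW\|_p\le A\eta.$$

For the first term we used Hölder's inequality, the relation $1/p+1/t<1$, and the boundedness of all moments of $N^{-1/2}\sum_i\varepsilon_i$.

Finally, (1.2) gives $2=\mathbf E(g(Y_1)-g(\hat Y_1))^2\le(8\rho)^2\mathbf E\xi_1+1$. By Hoeffding's inequality, $\overline\xi\ge a$ outside an event of probability at most $e^{-aN}$. That event contributes at most $\|W\|_p\,e^{-aN/p'}$. ∎

## 4. Proofs of Theorems 1.1 and 1.2

The main step is the following bound for the likelihood ratio.

**Proposition 4.1.** *Assume (1.3). Let $t>\tau$ and $W=\min\{\Lambda_N,N^{t-1}\}$. Then*

$$M=\int W^{1/(t-1)}dP_N\le A.$$

*Proof.* Since $M\le N$, we may assume that $N$ is large. We may also assume that $M\ge1$. Define a probability measure by $d\nu=M^{-1}W^{1/(t-1)}dP_N$, and note that $\nu\le NP_N$. Let $\mathcal E$ be the relative entropy of $\nu$ with respect to $P_N$. Then

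$$(t-1)(\mathcal E+\log M)=\int\log W\,d\nu\le\int\log\Lambda_N\,d\nu .$$

It is therefore enough to prove

$$\int\log\Lambda_N\,d\nu\le(t-1)\mathcal E+A.\tag{4.1}$$

We use two standard facts (Boucheron, Lugosi and Massart (2013), Chapter 4). The first is the duality inequality

$$\int F\,d\nu\le\mathcal E+\log\int e^FdP_N.\tag{4.2}$$

The second is that $\operatorname{Ent}G\le\sum_i\mathbf E\operatorname{Ent}_iG$ under a product measure. Here $\operatorname{Ent}G=\mathbf EG\log(G/\mathbf EG)$, and $\operatorname{Ent}_i$ acts on the $i$-th variable only.

Fix $t_1\in(\tau,t)$ and $\varepsilon>0$, and take the partition $\Pi$ of Lemma 3.2. We split $\log\Lambda_N=\log\ell_N+\log(\Lambda_N/\ell_N)$.

*The cell counts.* We have $\log\ell_N\le AN$ everywhere. By (3.7) and $\nu\le NP_N$, the set $\{|Z|>N^{1/10}\}$ contributes at most $A$ to $\int\log\ell_N\,d\nu$. On its complement use (3.8) with $t_1$, and apply (4.2) to

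$$F=\frac{|Z|^2}{2t_1}\,\mathbb I\{|Z|\le N^{1/10}\}.$$

By (3.7) with a parameter in $(\tau,t_1)$, the integral $\int e^FdP_N$ is bounded. Hence

$$\int\log\ell_N\,d\nu\le(t_1-1)\mathcal E+A.\tag{4.3}$$

*The positions inside the cells.* The constants $A_1,A_2,\dots$ below do not depend on $\varepsilon$ or $\Pi$. Condition $\nu$, $P_N$ and $\mu^N$ on the cells of all the observations. Then $\int\log(\Lambda_N/\ell_N)\,d\nu$ equals the mean conditional relative entropy of $\nu$ with respect to $\mu^N$, minus that with respect to $P_N$. The latter is nonnegative, and the conditioned $\mu^N$ is a product measure. With $G=d\nu/d\mu^N$, symmetry therefore gives

$$\int\log(\Lambda_N/\ell_N)\,d\nu\le N\int\operatorname{Ent}_NG\,d\mu^N,$$

where the last variable $x$ ranges over its own cell.

Now $\log G$ is a $t'$-Lipschitz function of $\log\Lambda_N$. Put $G_*(y)=\int G(y,x)\,\mu(dx)$. By (3.4) and Lemma 3.2, $G/G_*$ lies in $[1/A_1,A_1]$, and

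$$|G(y,x)-G(y,x')|\le A_1N^{-1/2}G_*(y)\,|\overline V(y,x)-\overline V(y,x')|.$$

Since $\operatorname{Ent}G\le\operatorname{Var}G/\mathbf EG$, the quantity $N\operatorname{Ent}_NG$ is at most $A_2G_*(y)$ times the variance of $\overline V(y,\cdot)$ on the cell. The $\mu$-average of these variances is $U(y)$. Thus

$$\int\log(\Lambda_N/\ell_N)\,d\nu\le A_2\int U\,d\nu.$$

By (3.4) and (3.6), $\|U\|_{L^b(P_N)}\le A_3\varepsilon b$ for $1\le b\le N^{1/10}$. Let $\overline U=\min\{U,\,eA_3\varepsilon N^{1/10}\}$. Then $\|\overline U\|_{L^b(P_N)}\le eA_3\varepsilon b$ for all $b\ge1$, and so

$$\int\exp\{\overline U/(2e^2A_3\varepsilon)\}\,dP_N\le2.$$

Also $P_N\{U>\overline U\}\le\exp(-N^{1/10})$ and $U\le AN$, which gives $\int(U-\overline U)\,d\nu\le A$. By (4.2),

$$\int\log(\Lambda_N/\ell_N)\,d\nu\le A_4\varepsilon\,\mathcal E+A.\tag{4.4}$$

Choose $\varepsilon=(t-t_1)/A_4$. Then (4.3) and (4.4) add up to (4.1). ∎

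*Proof of Theorem 1.1.* Fix $t_0\in(\tau,t)$ and $p\in(t',t_0')$. Put $W=\min\{\Lambda_N,N^{t_0-1}\}$. Proposition 4.1 gives $\int W^{t_0'-1}dP_N\le A$. Hence $P_N\{\Lambda_N>W\}\le A/N$, which is the first condition in (3.11). It also gives $\|W\|_p^p\le\int W^{p-1}dP_N\le A$.

By (3.4), with $y=(Y_1,\dots,Y_{N-1})$,

$$\sqrt N\,|D_NW|\le AW\big(|\overline V(y,Y_N)|+|\overline V(y,\hat Y_N)|\big).$$

Use $W^p\le W^{p-1}\Lambda_N$, Hölder's inequality under $P_N\otimes\mu$, the bound $P_N\le A\,P_{N-1}\otimes\mu$, and (3.5). The result is $\sqrt N\|D_NW\|_p\le A$. By symmetry, the functions $W$ are weights of order $p$. Lemmas 3.5 and 3.3 complete the proof. ∎

*Proof of Theorem 1.2.* On $\mathcal Z_N(s,\rho)$ we have $\delta_s\le AN^{-1/2}$, by (1.6). So Theorem 1.1 gives (a), and it gives the upper bound in (b) on letting $t\downarrow\tau$.

For the lower bound, note that $\tau\ge2$. By Lemma 3.3 there is a bounded, centered and normalized $g$ with $\sigma^2(g)=\tau$. Let $\rho\ge\int|g|^3d\mu$. Fix $s<s_1<c<2\tau$ and put $z=\sqrt{c\log N}$. By (3.2) and the Gärtner–Ellis theorem, applied to both sequences,

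$$\mathbf P\{S(\mathbf X)>z+1\}=N^{-c/(2\tau)+o(1)},\qquad\mathbf P\{S(\mathbf Y)>z\}=N^{-c/2+o(1)}.\tag{4.5}$$

Take a smooth $\chi:\mathbf R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $R_0=\chi(S-z)\log N$. A first or second difference of $R_0$ vanishes unless one of the versions of $S$ involved in it exceeds $z$. So the mean value theorem and Hölder's inequality give

$$\|R_0\|_s+\sqrt N\|D_1R_0\|_s+N\|D_1D_2R_0\|_s\le A\log N\cdot\mathbf P\{S(\mathbf Y)>z\}^{1/s_1}=o(N^{-1/2}).$$

Let $m_0=\mathbf ER_0(\mathbf Y)$ and $g_0(y)=\sqrt N\big(\mathbf E(R_0(\mathbf Y)\mid Y_1=y)-m_0\big)$. Then $|m_0|+\|g_0\|_2=o(N^{-1/2})$. The statistic

$$T=S+R_0-m_0-N^{-1/2}\sum_ig_0(x_i)$$

has linear part $S$, and it belongs to $\mathcal Z_N(s,\rho)$ for large $N$.

On the dependent sample, the last term of $T$ has variance at most $A\|g_0\|_2^2$. By Chebyshev's inequality, the last two terms together exceed $1$ in absolute value with probability $o(1/N)$. Consequently

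$$\mathbf P\{T(\mathbf X)>\log N\}\ge\mathbf P\{S(\mathbf X)>z+1\}-o(1/N),$$

whereas $1-\Phi(\tau^{-1/2}\log N)=o(1/N)$. Thus $\Delta_N(s,\rho)\ge N^{-c/(2\tau)+o(1)}$. Now let $c\downarrow s$. ∎

## 5. Proof of Theorem 1.3

Put $h=k-1$, and let $H$ be the operator on $L^2(\mu)$ with kernel $h$. The integral of $h$ in either variable vanishes. The singular values $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ of $H$ are square summable. The condition on $t$ allows us to fix $p>t'$ with $r=2p<\min\{q,1+1/\lambda\}$. We then fix $\kappa>r-1$ and $\vartheta>\lambda$ with $\kappa\vartheta<1$. We shall construct weights of order $p$ and then prove (3.3).

The next inequality is a version, for Hilbert space values, of the hypercontractive inequalities for global functions. See Keller, Lifshitz and Marcus (2023), who also argue by tensorization, and the work of Keevash, Lifshitz, Long and Minzer discussed there. What matters here is that $\kappa$ may be arbitrarily close to $r-1$.

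**Lemma 5.1.** *Let $\xi_1,\dots,\xi_n$ be independent. For $C\subset\{1,\dots,n\}$, let $\phi_C\in L^r$ be a function of $\xi_C$, with values in a real Hilbert space, whose integral in each of its variables vanishes. For $B\subset C$ put $\|\phi_C\|_{(B)}=\|\mathbf E(|\phi_C|^2\mid\xi_B)^{1/2}\|_r$. Then, with $A=A(r,\kappa)$,*

$$\Big\|\sum_C\phi_C\Big\|_r^r\le\sum_BA^{|B|}\Big(\sum_{C\supset B}\kappa^{|C|}\|\phi_C\|_{(B)}^2\Big)^{r/2}.$$

*Proof.* Taylor's formula and the inequality $(r-1)(|u|+|v|)^{r-2}\le\kappa|u|^{r-2}+A|v|^{r-2}$ give

$$|u+v|^r\le|u|^r+r|u|^{r-2}\langle u,v\rangle+\tfrac r2\kappa|u|^{r-2}|v|^2+A|v|^r.$$

For fixed $u$ and centered $v$ it follows that

$$\mathbf E|u+v|^r\le(|u|^2+\kappa\mathbf E|v|^2)^{r/2}+A\,\mathbf E|v|^r.\tag{5.1}$$

We prove by induction on $n$, for all Hilbert spaces at once, that

$$\mathbf E\Big|\sum_C\phi_C\Big|^r\le\sum_BA^{|B|}\,\mathbf E\Big(\sum_{C\supset B}\kappa^{|C\setminus B|}\mathbf E(|\phi_C|^2\mid\xi_B)\Big)^{r/2}.$$

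Apply (5.1) in the variable $\xi_n$, with $u=\sum_{C\not\ni n}\phi_C$ and $v=\sum_{C\ni n}\phi_C$. The first term is the $r$-th power of the Hilbert norm of the pair $(u,\sqrt\kappa\,v)$, where $v$ is regarded as an $L^2$ function of $\xi_n$. The induction hypothesis for this pair gives the terms with $n\notin B$. The hypothesis for $v$, with $\xi_n$ fixed, gives the terms with $n\in B$. Minkowski's inequality in $L^{r/2}$ finishes the proof. ∎

*Step 1. A factorization.* Let $n=\lceil N/2\rceil$, and name the coordinates of $\mathcal X^{2n}$ as $x_1,y_1,\dots,x_n,y_n$. A permutation $\alpha$ of $\{1,\dots,n\}$ acts on the hyperplane $\{v\in\mathbf R^n:\sum_i v_i=0\}$. Let $\mathsf U(\alpha)$ be the induced orthogonal operator on the exterior algebra of this hyperplane, and let $\Theta$ be multiplication by $(-1)^j$ in degree $j$. The traces of $\mathsf U(\alpha)$ and $\Theta\mathsf U(\alpha)$ are the determinants of $I+\alpha$ and $I-\alpha$ on the hyperplane. Hence

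$$\operatorname{tr}\mathsf U(\alpha)=\tfrac12\prod_{\text{cycles }c}\big(1-(-1)^{|c|}\big),\qquad\operatorname{tr}\Theta\mathsf U(\alpha)=n\,\mathbb I\{\alpha\text{ is an }n\text{-cycle}\}.\tag{5.2}$$

Selecting Hamiltonian cycles by determinants is a classical device; compare Goulden and Jackson (1981). Define

$$\Psi=\frac1{n!}\sum_\alpha\prod_{j\le n}k(x_{\alpha(j)},y_j)\,\mathsf U(\alpha),\qquad\widetilde\Psi=\frac1{n!}\sum_{\alpha'}\prod_{j<n}k(y_j,x_{\alpha'(j)})\,\mathsf U(\alpha').$$

The permutation $\alpha^{-1}\alpha'$ is an $n$-cycle exactly when the transitions in the two products form a single path ending at $y_n$. So $L=\operatorname{tr}(\Theta\Psi^\top\widetilde\Psi)$ is the average of the density of $(X_1,\dots,X_{2n})$ over the $n!(n-1)!$ alternating orderings that end at $y_n$. For both $N=2n$ and $N=2n-1$, and every symmetric $B\subset\mathcal X^N$, this gives

$$\mathbf P\{\mathbf X\in B\}=\int L\,\mathbb I_B\,d\mu^{2n},\qquad L\le\tfrac12\big(|\Psi|^2+|\widetilde\Psi|^2\big),\tag{5.3}$$

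where $|\cdot|$ is the Hilbert–Schmidt norm. The function $\widetilde\Psi$ is the integral over $y_n$ of the function $\Psi$ built from the reversed chain. All the estimates below therefore apply to it as well.

*Step 2. Second moments.* Expanding $k=1+h$, we write $\Psi=\sum_m\Psi_m$, where

$$\Psi_m=\sum_{|I|=|J|=m}\phi_{I,J},\qquad\phi_{I,J}=\frac1{n!}\sum_{\alpha:\ \alpha J=I}\ \prod_{j\in J}h(x_{\alpha(j)},y_j)\,\mathsf U(\alpha).$$

The function $\phi_{I,J}$ depends only on $x_I$ and $y_J$, and it is centered in each of these variables. So these functions are orthogonal.

Compute $\mathbf E|\Psi|^2$ with $h/\vartheta$ in place of $h$. In the term indexed by two permutations $\alpha,\alpha'$, the integral factorizes over the cycles of $\alpha^{-1}\alpha'$. A cycle of length $l$ contributes $1+\sum_j(\lambda_j/\vartheta)^{2l}$. By (5.2) and the cycle index formula, $\sum_m\vartheta^{-2m}\|\Psi_m\|_2^2$ is half the coefficient of $z^n$ in

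$$\frac{1+z}{1-z}\prod_j\frac{\vartheta^2+z\lambda_j^2}{\vartheta^2-z\lambda_j^2}.$$

It is thus at most $\prod_j(\vartheta^2+\lambda_j^2)/(\vartheta^2-\lambda_j^2)$, which is finite. All $\phi_{I,J}$ with $|I|=|J|=m$ have the same norm. Therefore

$$\|\phi_{I,J}\|_2\le A\vartheta^m\binom nm^{-1}.\tag{5.4}$$

*Step 3. Higher moments.* Let $B$ be a subset of the $2m$ variables of $\phi_{I,J}$. Group the permutations in $\phi_{I,J}$ according to the set of those pairs $(x_{\alpha(j)},y_j)$ which meet $B$. Consider a group with $b\le|B|$ such pairs. Its contribution is a product of $b$ factors $h$ and of a function of the other variables, none of which is in $B$.

By (5.2), each fixed point of a permutation doubles the trace of $\mathsf U$. So the norm of the latter function is $2^{b/2}(n-b)!/n!$ times that of a function $\phi$ with parameters $n-b$ and $m-b$. For $b=n$ it is at most $2^{n/2}/n!$. By (5.4), the group has $\|\cdot\|_{(B)}$-norm at most

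$$A\,\big(\sqrt2\,\|h\|_r\big)^b\,\vartheta^{m-b}\binom nm^{-1}\frac{(m-b)!}{m!}.$$

The numbers $(m-b)!/m!$ add up to $1$ over the groups, since they are the probabilities of the groups for a uniform bijection $J\to I$. Hence

$$\|\phi_{I,J}\|_{(B)}\le A^{|B|+1}\vartheta^m\binom nm^{-1}.$$

At most $\binom nm^2(m/n)^{|B|}$ of the pairs $(I,J)$ contain a given $B$. Lemma 5.1 now gives

$$\|\Psi_m\|_r^r\le A(\kappa\vartheta)^{mr}\big(1+A(m/n)^{r/2}\big)^{2n}.$$

If we keep only the terms that contain a given variable $i$, then $|B|$ is replaced by $|B\cup\{i\}|$ in the count. The same bound then holds with the extra factor $A(m/n)^{r/2}$. Since $r>2$, we conclude that for $m\le\log^2N$

$$\|\Psi_m\|_r\le A(\kappa\vartheta)^m,\qquad\|D_i\Psi_m\|_r\le A(\kappa\vartheta)^m\sqrt{m/n}.$$

Let $\Psi^\circ=\sum_{m\le\log^2N}\Psi_m$, and define $\widetilde\Psi^\circ$ in the same way. Then $\|\Psi^\circ\|_r+\sqrt N\|D_i\Psi^\circ\|_r\le A$, and Step 2 gives $\|\Psi-\Psi^\circ\|_2^2\le A/N$. By (5.3) and Hölder's inequality, the functions

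$$W=|\Psi^\circ|^2+|\widetilde\Psi^\circ|^2,$$

integrated over $y_n$ if $N$ is odd, are weights of order $p$.

*Step 4. The linear part.* With $\tilde g=(I-H^*)^{-1}g$ we have $\sigma^2(g)=\|\tilde g\|_2^2-\|H^*\tilde g\|_2^2\ge(1-\lambda)/(1+\lambda)$. Summing the covariances gives $\sigma^2(g)\le(1+\lambda)/(1-\lambda)$.

Let $\mathcal M$ be multiplication by $e^{iug}$, and put $v=e^{iug}-1$. The transition operator is the sum of $H$ and of integration against $\mu$. Expanding accordingly, we see that the left side of (3.3) is the coefficient of $z^N$ in $1/(1-Q(z))$, where

$$Q(z)=\sum_{l\ge1}Q_lz^l,\qquad Q_1=\int e^{iug}d\mu,\qquad Q_l=\int v\,H(\mathcal MH)^{l-2}v\,d\mu\quad(l\ge2).$$

We have $|Q_1-1|\le u^2$, and $|Q_l|\le u^2\vartheta^{l-1}$ for $l\ge2$.

Since $\|HF\|_\infty\le\|F\|_\infty+\|F\|_2$ and $\mathcal MH$ has norm at most $\vartheta$ on $L^2$, the powers of $\mathcal MH$ are uniformly bounded on $L^\infty$. By the Riesz–Thorin theorem, $(\mathcal MH)^j$ has norm at most $A\vartheta^{2j/3}$ on $L^3$. The same holds for $H^j$ and $H^{*j}$. In $Q_l$, replace the operators $\mathcal M$ by the identity one at a time, and then replace $v$ by $iug$. Hölder's inequality gives

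$$Q_l=-u^2\langle g,H^{l-1}g\rangle+O\big(l\,\vartheta^{2l/3}|u|^3\big).$$

Hence $Q(1)=1-\sigma^2(g)u^2/2+O(|u|^3)$.

Fix $1<z_0<1/\vartheta$. For $|z|\le z_0$, both $Q(z)-z$ and $Q'(z)-1$ are $O(u^2)$. By Rouché's theorem, for small $u$ the function $1-Q$ has exactly one zero $z_u$ in this disc, and $1/z_u=Q(1)+O(u^4)$. Apply the residue theorem on $|z|=z_0$, and subtract the corresponding integral for $1/(1-z)$, which vanishes. The coefficient of $z^N$ then equals

$$z_u^{-N-1}/Q'(z_u)+O(u^2z_0^{-N}).$$

This is (3.3) with $\zeta(u)=1/z_u$. Esseen's inequality and Lemma 3.5 now prove (1.4).

*Step 5. The Gaussian autoregression.* Here we may take $\mu=N(0,1)$. The operator $H$ is self-adjoint, with nonzero eigenvalues $\lambda^j$, $j\ge1$. Thus $\tau=(1+\lambda)/(1-\lambda)$, and it is attained at $g(x)=x$. A Gaussian integration shows that $k\in L^q(\mu^2)$ for every $q<1+1/\lambda$. As $q$ increases to this value, $q/(q-2)$ tends to $\tau$. So (1.4) holds for every $t>\tau$, and the upper bounds of Theorem 1.2 follow from (1.6).

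The proof of the lower bound used only (4.5), the finiteness of all moments of $g$, and the variance bound for sums of $g_0(X_i)$. All three hold here with $g(x)=x$. ∎
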